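# The spectrum of the cost operator in discrete-time mean-field stochastic linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adjoint operator that represents the cost of a time-invariant discrete-time mean-field stochastic linear quadratic problem with one scalar noise and indefinite weights. It is a direct sum of explicit matrices on binary trees, so its spectrum is finite on every finite horizon. If the uncontrolled system is mean-square stable, then as the horizon grows the eigenvalues accumulate outside the infinite-horizon spectrum only on a Lebesgue-null set. This set can contain a Cantor set. Away from the spectra of the infinite trees, we bound its local Hausdorff dimension in terms of the closed-loop decay rate, and the bound is asymptotically sharp for fast decay. The eigenvalues of the tree matrices have a limiting distribution. For a single input, the binary digits of its distribution function are read off from signs in the Riccati recursion. For almost every stable single-input problem this distribution is purely singular continuous. Finally, for nondegenerate scalar problems without mean-field terms, the closure of the union of the spectra has positive measure if and only if the system is mean-square stabilizable.

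## 1. Introduction

Let $(\Omega,\mathfrak F,\mathbb P)$ carry a filtration $\mathfrak F_0\subset\mathfrak F_1\subset\cdots$ with $\mathfrak F_0$ trivial. Let $\omega_k$ be real and $\mathfrak F_{k+1}$-measurable, with $\mathbb E[\omega_k|\mathfrak F_k]=0$ and $\mathbb E[\omega_k^2|\mathfrak F_k]=1$. The state $x_k\in\mathbb R^n$ starts from $x_0=\xi$ and obeys
$$
x_{k+1}=Ax_k+\bar A\mathbb Ex_k+Bu_k+\bar B\mathbb Eu_k+(Cx_k+\bar C\mathbb Ex_k+Du_k+\bar D\mathbb Eu_k)\omega_k .\tag{1.1}
$$
The control belongs to $\mathscr U_N=\bigoplus_{k<N}L^2(\mathfrak F_k;\mathbb R^m)$, and its cost is
$$
\begin{aligned}
J_N(\xi;u)={}&\mathbb E\langle Gx_N,x_N\rangle+\langle\bar G\mathbb Ex_N,\mathbb Ex_N\rangle+\mathbb E\sum_{k<N}\big[\langle Qx_k,x_k\rangle+2\langle Sx_k,u_k\rangle+\langle Ru_k,u_k\rangle\big]\\
&+\sum_{k<N}\big[\langle\bar Q\mathbb Ex_k,\mathbb Ex_k\rangle+2\langle\bar S\mathbb Ex_k,\mathbb Eu_k\rangle+\langle\bar R\mathbb Eu_k,\mathbb Eu_k\rangle\big].
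\end{aligned}\tag{1.2}
$$
All coefficients are constant real matrices. The weights $Q,R,G,\bar Q,\bar R,\bar G$ are symmetric, with no sign condition. The *cost operator* is the bounded self-adjoint operator $\mathcal M_N$ on $\mathscr U_N$ with $J_N(0;u)=\langle\mathcal M_Nu,u\rangle$.

**Problem (MF-SP).** Describe the spectrum $\sigma(\mathcal M_N)$ and its behaviour as $N\to\infty$.

The solvability theory of (1.1)–(1.2) and of its version without mean-field terms was developed in [1, 5, 13]. Song and Liu [19], following the continuous-time work [20], organize it around $\mathcal M_N$. Convexity means $\mathcal M_N\ge0$, and finiteness and open-loop solvability are studied through generalized Riccati equations (GRE) with $R$ replaced by $R+\varepsilon I$. These equations compute the resolvent of $\mathcal M_N$ at points $-\varepsilon$ below the spectrum. Problem (MF-SP) asks what happens at the other values of the parameter. An eigenvalue $\lambda$ is a value for which the optimality system with weight $R-\lambda I$ has a nonzero solution starting from $\xi=0$. Our controls do not see the current noise, which is the convention underlying the GRE of [19].

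For deterministic systems the answer is classical; see Jonckheere and Silverman [9]. For a stable single-input system, the cost operator is a Toeplitz matrix plus a term of rank at most $n$. At most $n$ eigenvalues lie outside the range of the symbol. By Szegő's theorem [6], the limiting eigenvalue distribution is absolutely continuous unless the symbol is constant. In continuous time, Peng [14] and Jing and Wang [8] treated eigenvalues of stochastic Hamiltonian systems on a fixed horizon. Guo and Liang [7] exhibited a Toeplitz-like structure in stochastic Riccati equations.

The closest spectral results concern multi-Toeplitz operators on the full Fock space. For a stable system and a suitable $G$, our matrices $T_N$ are finite sections of such operators. Jury and Memana [10] proved that finite sections of bounded self-adjoint multi-Toeplitz operators have a limiting eigenvalue distribution, a fact implicit in Popescu [16]. They found it to be purely atomic in several families and left the general case open. Iterating Schur complements is also the standard tool for self-similar operators [2, 4, 17, 18]. In particular, Sabot [18] obtained a general formula for the density of states and used the invariance of a matrix half-plane. We borrow this method.

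Our results are as follows.

1. The operator $\mathcal M_N$ is a direct sum of tree matrices which do not depend on the law of the noise (Theorem 3.1).

2. Suppose that the uncontrolled system is mean-square stable, with $n$ and $m$ arbitrary. Near a point $\lambda$ outside the spectra of the infinite trees, the closure of the finite-horizon spectra has local Hausdorff dimension at most
$$\frac{\log 2}{\log(2/\rho(\lambda))}<1,$$
where $\rho(\lambda)$ is the mean-square decay rate of the closed loop. For almost every such $\lambda$, the indefinite GRE converges exponentially (Theorem 4.1). The bound is asymptotically sharp as $\rho\to0$, and at least half of the eigenvalues can lie outside the infinite-horizon spectrum (Example 7.2).

3. The limiting eigenvalue distribution of the tree matrices is given by a dyadic series (Theorem 5.1). For $m=1$, any $n$, and almost all stable coefficients, it is purely singular continuous (Theorem 5.2). Example 7.1 gives an explicit multi-Toeplitz operator with this property.

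4. For $n=m=1$, under an explicit nondegeneracy condition, the part of the limiting spectrum that is independent of the mean-field coefficients has positive measure exactly when $(A,B,C,D)$ is mean-square stabilizable (Theorem 6.1).

Section 2 contains the analytic lemmas, and Section 3 the tree representation. Sections 4, 5 and 6 prove results 2, 3 and 4. Examples and open problems follow in Sections 7 and 8.

## 2. Preliminaries

A prime denotes transposition, without complex conjugation. We write $\hat A=A+\bar A$, and likewise for the other coefficients. "Null" and "almost every" refer to Lebesgue measure unless another measure is named. Put
$$
\dim_\lambda E=\lim_{r\downarrow0}\dim_H\big(E\cap(\lambda-r,\lambda+r)\big),\qquad \gamma(\rho)=\frac{\log2}{\log(2/\rho)},\quad\gamma(0)=0 .
$$
We index the GRE by the number $j$ of remaining steps and take the perturbation parameter to be $\varepsilon=-z\in\mathbb C$:
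$$
\begin{cases}
\Upsilon_j=R-zI+B'P_jB+D'P_jD,\qquad H_j=S+B'P_jA+D'P_jC,\\
P_{j+1}=Q+A'P_jA+C'P_jC-H_j'\Upsilon_j^{-1}H_j,\qquad P_0=G,\\
\hat\Upsilon_j=\hat R-zI+\hat B'\Pi_j\hat B+\hat D'P_j\hat D,\qquad \hat H_j=\hat S+\hat B'\Pi_j\hat A+\hat D'P_j\hat C,\\
\Pi_{j+1}=\hat Q+\hat A'\Pi_j\hat A+\hat C'P_j\hat C-\hat H_j'\hat\Upsilon_j^{-1}\hat H_j,\qquad\Pi_0=\hat G .
\end{cases}\tag{2.1}
$$
The following assumptions are used only where stated.

**(A1)** The map $X\mapsto A'XA+C'XC$ on symmetric matrices and the matrix $\hat A$ have spectral radius less than $1$.

**(A2)** $n=m=1$, $AD\ne BC$, and $(1-A^2-C^2)S+(AB+CD)Q\neq0$.

**Definition 2.1.** The class $\mathcal H$ consists of the rational matrix functions
$$X(z)=X^0-zX^1+\sum_p\frac{W_p}{z-p}$$
with real poles $p$, real symmetric coefficients, $X^1\ge0$ and $W_p\ge0$.

**Lemma 2.1.** (Boole [3]) *Let $w_p>0$ be attached to $q$ real points $p$, and let $t>0$. The set $\{\lambda\in\mathbb R:|\sum_p w_p/(\lambda-p)|\ge t\}$, poles included, is a union of at most $q$ intervals of total length $2\sum_p w_p/t$.*

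Apply this to $e'Xe$, where $e$ runs through the coordinate vectors and their pairwise sums. For $W_p\ge0$ it follows that $\{\|\sum_pW_p/(\lambda-p)\|\ge t\}$ is covered by $O(q)$ intervals of total length $O(\sum_p\operatorname{tr}W_p/t)$.

**Lemma 2.2.** *Let $X_j\in\mathcal H$, and let $X_\infty$ be holomorphic in an open disc $\mathcal O$ centred on $\mathbb R$. If $X_j\to X_\infty$ pointwise on $\mathcal O\setminus\mathbb R$, then $X_j\to X_\infty$ in measure on compact subsets of $\mathcal O\cap\mathbb R$.*

*Proof.* Fix a compact interval $I\subset\mathcal O$. For $x\in I$ and small $\eta>0$, the residues of $X_j$ satisfy
$$\sum_{|p-x|\le\eta}\operatorname{tr}W_{j,p}\le-2\eta\operatorname{Im}\operatorname{tr}X_j(x+i\eta).$$
Since $X_\infty$ is real on the real axis, the limit of the right side is $O(\eta^2)$, uniformly in $x$. Cover $I$ by $O(1/\eta)$ such intervals and let $\eta\to0$. This gives $\sum_{p\in I}\operatorname{tr}W_{j,p}\to0$.

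Hence $E_j(z)=\sum_{p\in I}W_{j,p}/(z-p)$ tends to zero off $\mathbb R$, and by Lemma 2.1 also in measure on $\mathbb R$. The functions $X_j-E_j\in\mathcal H$ have no poles in $I$. On compact subsets of $(\mathcal O\setminus\mathbb R)\cup\operatorname{int}I$, their derivatives are bounded by a constant times the norm of their imaginary part at one fixed nonreal point. By Vitali's theorem they converge to $X_\infty$ locally uniformly there. Since $I$ was arbitrary, the lemma follows. ∎

The next lemma is the source of all our upper bounds on dimension. Call a real point *attracted* if, on some complex neighbourhood of it, $X_j$ is holomorphic for large $j$ and converges to $X_\infty$ uniformly at an exponential rate.

**Lemma 2.3.** *In the situation of Lemma 2.2, suppose that $X_j$ has $O(2^j)$ poles and that $X_{j+1}(z)=\Phi(z,X_j(z))$ for nonreal $z$, where $\Phi$ is rational. Let $\lambda_0\in\mathcal O\cap\mathbb R$. Suppose that $\Phi$ is holomorphic at $(\lambda_0,X_\infty(\lambda_0))$ and that $\partial_X\Phi$ has spectral radius $\rho<1$ there. Then the set $E$ of real points that are not attracted satisfies $\dim_{\lambda_0}E\le\gamma(\rho)$.*

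*Proof.* Passing to the limit gives $\Phi(z,X_\infty(z))=X_\infty(z)$ near $\lambda_0$. Fix $r\in(\rho,1)$. Choose a suitable norm and $\delta>0$, and shrink $\mathcal O$ around $\lambda_0$, so that $\Phi$ is holomorphic and
$$\|\Phi(z,X)-X_\infty(z)\|\le r\|X-X_\infty(z)\|$$
whenever $z\in\mathcal O$ and $\|X-X_\infty(z)\|<\delta$.

Put $Y_j=X_j-X_\infty$, and let $\mathcal O^*$ be the set of $z\in\mathcal O$ with $\|Y_j(z)\|<\delta$ for some $j$. This set is open, and $Y_j=O(r^j)$ locally uniformly on it. So its real points are attracted. It contains every nonreal point of $\mathcal O$ and, by Lemma 2.2, almost every real point.

Choose real points $\alpha_1<\lambda_0<\alpha_2$ in $\mathcal O^*$. The circle with diameter $[\alpha_1,\alpha_2]$ is a compact subset of $\mathcal O^*$, so $Y_j=O(r^j)$ on it. By the residue theorem,
$$\sum_{\alpha_1<p<\alpha_2}W_{j,p}=O(r^j).$$
Let $E_j$ be the sum of the corresponding polar parts. Inside the circle, $Y_j-E_j$ is the Cauchy integral of $Y_j$. It is therefore $O(r^j)$ on any compact interval $I\subset(\alpha_1,\alpha_2)$.

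For large $j$ we conclude that $I\setminus\mathcal O^*\subset\{\|E_j\|\ge\delta/2\}$. By Lemma 2.1, this set is covered by $O(2^j)$ intervals $I_k$ of total length $O(r^j)$. With $\gamma=\gamma(r)$, Hölder's inequality gives
$$\sum_k|I_k|^{\gamma}=O\big(2^{j(1-\gamma)}r^{j\gamma}\big)=O(1).$$
Thus $\dim_H(E\cap I)\le\gamma(r)$. Now let $r\downarrow\rho$. ∎

## 3. Representation of the cost operator

Let $w$ run through the finite words in the letters $0,1$. Given vectors $u(w)\in\mathbb R^m$ for $|w|<N$, define
$$x(\emptyset)=\xi,\qquad x(w0)=Ax(w)+Bu(w),\qquad x(w1)=Cx(w)+Du(w),\tag{3.1}$$
and
$$
\begin{aligned}
\mathcal J_N(\xi;u)&=\sum_{|w|<N}\big[\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle\big](w)+\sum_{|w|=N}\langle Gx,x\rangle(w)\\
&=u'T_Nu+2u'K_N\xi+\xi'L_N\xi .
\end{aligned}\tag{3.2}
$$
Here $T_N$ and $L_N$ are symmetric, and $T_N$ has order $m(2^N-1)$. Define $\hat{\mathcal J}_N,\hat T_N,\hat K_N,\hat L_N$ in the same way, but use the hatted coefficients at the words $w=0^k$, $k\ge0$.

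Let $\mathcal W_0=\mathbb R$ and
$$\mathcal W_{k+1}=L^2(\mathfrak F_{k+1})\ominus\big(L^2(\mathfrak F_k)+\omega_kL^2(\mathfrak F_k)\big),\qquad d_k=\dim\mathcal W_k .$$
For independent signs with their natural filtration, $d_k=0$ for $k\ge1$. For Gaussian noise these dimensions are infinite.

**Theorem 3.1.** *The operator $\mathcal M_N$ is unitarily equivalent to*
$$\hat T_N\oplus\bigoplus_{j=1}^{N-1}(T_{N-j})^{\oplus d_j}.\tag{3.3}$$
*In particular, its spectrum has fewer than $m2^{N+1}$ points.*

*Proof.* We use a finite version of the Wold decomposition for isometries with orthogonal ranges [15]. The maps $f\mapsto f$ and $f\mapsto\omega_kf$ are isometries from $L^2(\mathfrak F_k)$ into $L^2(\mathfrak F_{k+1})$, and their ranges are orthogonal. Choose an orthonormal basis $\{\varphi\}$ of each $\mathcal W_j$, with $\varphi=1$ for $j=0$. By induction on $k$, the variables
$$\varphi\,\omega_j^{w_1}\cdots\omega_{k-1}^{w_{k-j}},\qquad 0\le j\le k,\quad|w|=k-j,$$
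form an orthonormal basis of $L^2(\mathfrak F_k)$. All have mean zero except the constant, which corresponds to $j=0$ and $w=0^k$.

Expand $x_k$ and $u_k$ in this basis, with $\xi=0$. By (1.1), $x_j$ has no component in $\mathcal W_j$. For each $\varphi$, the coefficients therefore satisfy (3.1) with zero initial state. The barred terms act only on the coefficient of the constant. By Parseval's identity, (1.2) is the sum of one form $\hat{\mathcal J}_N(0;\cdot)$ and of $d_j$ forms $\mathcal J_{N-j}(0;\cdot)$ for each $1\le j<N$. ∎

**Remark 3.1.** A self-adjoint operator with finite spectrum has closed range. So every functional $\langle\mathcal M_Nu,u\rangle+2\langle g,u\rangle$ that is bounded below attains its infimum. Thus finiteness and open-loop solvability agree at each individual initial state; compare [1, 13].

**Lemma 3.1.** *For nonreal $z$ the recursion (2.1) is well defined, and*
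$$P_j(z)=L_j-K_j'(T_j-z)^{-1}K_j,\qquad\Pi_j(z)=\hat L_j-\hat K_j'(\hat T_j-z)^{-1}\hat K_j,\tag{3.4}$$
$$
\begin{aligned}
\det(T_{j+1}-z)&=\det(T_j-z)^2\det\Upsilon_j(z),\\
\det(\hat T_{j+1}-z)&=\det(\hat T_j-z)\det(T_j-z)\det\hat\Upsilon_j(z).
\end{aligned}\tag{3.5}
$$
*The matrix $\Upsilon_j(z)^{-1}$ is the diagonal block of $(T_{j+1}-z)^{-1}$ at the root. The functions $P_j,\Pi_j,\Upsilon_j,-\Upsilon_j^{-1}$ belong to $\mathcal H$ and have $O(2^j)$ poles.*

*Proof.* The matrix $T_0$ is empty and $L_0=G$. Write $v=u(\emptyset)$, and let $u^0,u^1$ be the restrictions of $u$ to the two subtrees of the root. Then
$$\mathcal J_{j+1}(\xi;u)=\xi'Q\xi+2v'S\xi+v'Rv+\mathcal J_j(A\xi+Bv;u^0)+\mathcal J_j(C\xi+Dv;u^1).\tag{3.6}$$
Assume (3.4) for $j$. Subtract $zu'u$ and eliminate $u^0,u^1$ by a Schur complement. What remains is
$$\xi'(Q+A'P_jA+C'P_jC)\xi+2v'H_j\xi+v'\Upsilon_jv .$$
So $\Upsilon_j$ is the Schur complement of $(T_j-z)\oplus(T_j-z)$ in the invertible matrix $T_{j+1}-z$. This gives its invertibility, the formula for its inverse, and the first line of (3.5). Eliminating $v$ gives (3.4) for $j+1$.

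The hatted case is identical, with $\hat{\mathcal J}_j$ on the first subtree and $\mathcal J_j$ on the second. The last assertion follows from the spectral theorem. ∎

We shall use the sets
$$Z=\bigcup_N\sigma(T_N),\qquad\Sigma^0=\overline Z,\qquad\Sigma=\overline{Z\cup\textstyle\bigcup_N\sigma(\hat T_N)} .$$
By Theorem 3.1, $\Sigma$ contains the closure of $\bigcup_N\sigma(\mathcal M_N)$, with equality if all $d_j\ge1$. If the barred coefficients vanish, that closure is $\Sigma^0$ for every noise. For Gaussian noise and arbitrary barred coefficients, $\Sigma^0$ is the closure of the union of the essential spectra of the $\mathcal M_N$.

## 4. Long horizons and convergence of the GRE

**Lemma 4.1.** *Assume (A1). With $N=\infty$ and no terminal term, (3.2) defines bounded operators $T_\infty,K_\infty,L_\infty$ for square-summable controls. Extended by zero, $T_N,K_N,L_N$ converge strongly to them. The same holds with hats. If $P_\infty,\Pi_\infty$ are defined by (3.4), then $(P_j,\Pi_j)\to(P_\infty,\Pi_\infty)$ at every nonreal $z$.*

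*Proof.* By (A1) there is $r<1$ such that the state generated by a single control $u(v)$ has $\ell^2$-norm $O(r^k|u(v)|)$ on the $k$th level below $v$. The same bound holds for the state generated by $\xi$. In the hatted case, the state evolves by $\hat A$ along the words $0^k$ and by $A,C$ after leaving them, so the bound persists with a larger $r<1$.

Distinct words of equal length have disjoint subtrees. Young's inequality, applied to the norms of the levels, then shows that $(\xi,u)\mapsto(x,u)$ is bounded into $\ell^2$. Each form $\mathcal J_N$ is the pull-back of a block-diagonal weight under this one map. These weights are uniformly bounded and converge strongly as $N\to\infty$. Strong convergence of the operators follows, and it implies strong convergence of the resolvents at nonreal $z$. ∎

Put $\Sigma_\infty=\sigma(T_\infty)\cup\sigma(\hat T_\infty)$. The proof of Theorem 3.1 applies to the infinite-horizon cost operator $\mathcal M_\infty$. It shows that $\Sigma_\infty=\sigma(\mathcal M_\infty)$ as soon as $d_j\geq1$ for some $j\ge1$.

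**Theorem 4.1.** *Assume (A1). Then the following statements hold.*

*(i) $\Sigma_\infty\subset\Sigma$.*

*(ii) For real $\lambda\notin\Sigma_\infty$, the pair $(P_\infty(\lambda),\Pi_\infty(\lambda))$ is a fixed point of the recursion (2.1), with $\Upsilon_\infty,\hat\Upsilon_\infty$ invertible. Put $\Theta=-\Upsilon_\infty^{-1}H_\infty$, $\hat\Theta=-\hat\Upsilon_\infty^{-1}\hat H_\infty$, and*
$$
\begin{aligned}
\mathcal L X&=(A+B\Theta)'X(A+B\Theta)+(C+D\Theta)'X(C+D\Theta),\\
\hat{\mathcal L}X&=(\hat A+\hat B\hat\Theta)'X(\hat A+\hat B\hat\Theta).
\end{aligned}
$$
*The larger of their spectral radii, denoted by $\rho(\lambda)$, is less than $1$.*

*(iii) For every such $\lambda$,*
$$\dim_\lambda\Sigma\le\gamma(\rho(\lambda))<1 .\tag{4.1}$$
*In particular, $\Sigma\setminus\Sigma_\infty$ is null.*

*(iv) For any fixed $G,\bar G$ and almost every real $\lambda\notin\Sigma_\infty$, the recursion (2.1) at $z=\lambda$ is defined for all $j$ and converges exponentially to this fixed point.*

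*Proof.* (i) Let $\lambda\in\sigma(T_\infty)$ and $\epsilon>0$. There is a finitely supported unit vector $u$ with $\|(T_\infty-\lambda)u\|<\epsilon$. The same inequality holds with $T_N$ for large $N$, so $\operatorname{dist}(\lambda,\sigma(T_N))<\epsilon$. The hatted case is the same.

(ii) The splitting (3.6) holds with $j=j+1=\infty$. Since $T_\infty-\lambda$ and $\hat T_\infty-\lambda$ are invertible, the proof of Lemma 3.1 gives the first assertion.

The form $\mathcal J_\infty(\xi;u)-\lambda\|u\|^2$ has a unique critical point $u\in\ell^2$, and $u(\emptyset)=\Theta\xi$. By (3.6), its restrictions to the subtrees are the critical points for the initial states $x(0)$ and $x(1)$. Hence $u(w)=\Theta x(w)$ for all $w$, and
$$\sum_k\langle(\mathcal L^kI)\xi,\xi\rangle=\sum_w|x(w)|^2<\infty .$$
Thus $\mathcal L^kI\to0$. Since $\mathcal L$ preserves the order on symmetric matrices, its spectral radius is less than $1$. For the hatted form, the same argument shows that $x(0^k)=(\hat A+\hat B\hat\Theta)^k\xi$ is square-summable. This proves (ii).

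(iii) and (iv). Apply Lemma 2.3 to $X_j=\operatorname{diag}(P_j,\Pi_j)$, with $\Phi$ given by (2.1). The limit $X_\infty$ is holomorphic near $\lambda$ by (3.4). Differentiating (2.1) at the fixed point gives
$$(\delta P,\delta\Pi)\mapsto\big(\mathcal L\,\delta P,\ \hat{\mathcal L}\,\delta\Pi+(\hat C+\hat D\hat\Theta)'\delta P(\hat C+\hat D\hat\Theta)\big).$$
This map is triangular and has spectral radius $\rho(\lambda)$. So the points that are not attracted have local dimension at most $\gamma(\rho(\lambda))$.

Near an attracted point, $\Upsilon_j$ and $\hat\Upsilon_j$ are holomorphic and invertible for all $j\ge j_0$. By (3.5), every eigenvalue in that neighbourhood already occurs at a depth at most $j_0$. Hence $\Sigma$ is finite there, and the attracted points of $\Sigma$ form a countable set. This proves (4.1).

Finally, cover $\mathbb R\setminus\Sigma_\infty$ by countably many intervals in which the points that are not attracted have dimension less than $1$. Almost every point of $\mathbb R\setminus\Sigma_\infty$ is then attracted and is not an eigenvalue of any $T_j$ or $\hat T_j$. The remaining assertions follow. ∎

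**Remark 4.1.** Deleting the root from $\hat T_\infty$ leaves $\hat T_\infty\oplus T_\infty$. Hence the essential spectrum of $T_\infty$ lies in $\sigma(\hat T_\infty)$, and $\Sigma_\infty\setminus\sigma(\hat T_\infty)$ is countable. So, under (A1), $\Sigma\setminus\sigma(\mathcal M_\infty)$ is null for every noise.

## 5. The limiting eigenvalue distribution

For real $\lambda\notin Z$, the matrix $\Upsilon_j(\lambda)$ is finite and invertible. Let $\iota_j(\lambda)$ be the number of its negative eigenvalues. Let $\#_N(I)$ count, with multiplicity, the eigenvalues of $T_N$ in $I$.

**Theorem 5.1.** *For arbitrary coefficients there is a measure $\nu$ on $\mathbb R$ of mass $m$ such that*
$$F(\lambda):=\nu((-\infty,\lambda])=\sum_{j\ge0}2^{-j-1}\iota_j(\lambda),\qquad\lambda\notin Z .\tag{5.1}$$
*For every interval $I$, including a single point,*
$$|2^N\nu(I)-\#_N(I)|\le m .\tag{5.2}$$
*The eigenvalue counting measures of both $T_N$ and $\hat T_N$, multiplied by $2^{-N}$, converge weakly to $\nu$. In particular, the limit does not depend on the mean-field coefficients.*

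*Proof.* Inertia is additive under Schur complements. Hence, for $\lambda\notin Z$,
$$\#_{j+1}((-\infty,\lambda))=2\,\#_j((-\infty,\lambda))+\iota_j(\lambda).$$
Defining $F$ by the series, we obtain
$$0\le2^NF(\lambda)-\#_N((-\infty,\lambda))\le m .\tag{5.3}$$
So $F$ is nondecreasing on $\mathbb R\setminus Z$. It is continuous there, because each $\iota_j$ is locally constant. Each $P_j(\lambda)$ stays bounded as $|\lambda|\to\infty$, so $F(-\infty)=0$ and $F(+\infty)=m$. This defines $\nu$, and one-sided limits in (5.3) give (5.2).

The same inertia argument for $\hat T_j$ shows that the difference between the two counting functions changes by at most $m$ at each step. It is thus at most $mN$ at depth $N$. ∎

By Theorem 3.1, $\hat T_N$ is the restriction of $\mathcal M_N$ to the controls that are multilinear in the noise. For independent signs with their natural filtration, it is all of $\mathcal M_N$.

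When $m=1$, formula (5.1) is a binary expansion. We use it to determine the type of $\nu$. Write $\nu_{ac}$ for the absolutely continuous part.

**Lemma 5.1.** *Let $m=1$.*

*(i) $\sigma(T_N)\subset\sigma(T_{N+1})$. An interval disjoint from $\operatorname{supp}\nu$ contains at most one point of $Z$.*

*(ii) A point is an atom of $\nu$ if and only if it is a multiple eigenvalue of some $T_N$. If $\nu$ has no atoms, the $k$th smallest eigenvalue $\lambda_k$ of $T_N$ satisfies $F(\lambda_k)=k2^{-N}$.*

*(iii) Suppose that $\Upsilon_j(z)$ has a finite limit $\Upsilon_\infty(z)$ for $\operatorname{Im}z>0$. Then $\iota_j$ converges weak-star in $L^\infty(\mathbb R)$ to $\psi(\lambda)=-\pi^{-1}\arg\Upsilon_\infty(\lambda+i0)$. Moreover,*
$$\operatorname{Re}\Upsilon_\infty(\lambda+i0)=0\quad\text{for }\nu_{ac}\text{-almost every }\lambda.\tag{5.4}$$

*Proof.* (i) Let $\mu_j$ be the multiplicity of $\lambda$ in $T_j$. The function $\Upsilon_j\in\mathcal H$ has simple poles and satisfies $\Upsilon_j'\le-1$ between them, where the prime here denotes the derivative. So (3.5) gives
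$$\mu_{j+1}=2\mu_j+\operatorname{ord}_\lambda\Upsilon_j,\qquad\operatorname{ord}_\lambda\Upsilon_j\in\{-1,0,1\}.\tag{5.5}$$
This proves the inclusion. The second assertion then follows from (5.2).

(ii) By (5.2), $|2^N\nu(\{\lambda\})-\mu_N|\le1$, which gives the criterion. If there are no atoms, apply (5.3) just to the left and just to the right of $\lambda_k$.

(iii) We have $\operatorname{Im}\Upsilon_j(z)\le-\operatorname{Im}z$. Thus $\Upsilon_\infty$ is a holomorphic map into the lower half-plane, and its boundary values are finite and nonzero almost everywhere. The bounded harmonic function $-\pi^{-1}\arg\Upsilon_j$ is the Poisson integral of $\iota_j$. These functions converge pointwise, and Poisson kernels span a dense subspace of $L^1$. Hence $\iota_j\to\psi$ weak-star.

The image under $F$ of the nonatomic part of $\nu$ is dominated by Lebesgue measure. By (5.1) and Borel's theorem on normal numbers, $N^{-1}\sum_{j<N}\iota_j\to1/2$ at $\nu_{ac}$-almost every point. Integrate over an arbitrary Borel set against $\nu_{ac}$ and compare with the weak-star limit. We get $\psi=1/2$ at $\nu_{ac}$-almost every point, which is (5.4). ∎

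**Theorem 5.2.** *Let $m=1$ and $n\ge1$, and consider coefficients for which $X\mapsto A'XA+C'XC$ has spectral radius less than $1$.*

*(i) Fix $A,B,C,D$. For almost every $(Q,S)$, and then for all $R$ and $G$, the measure $\nu$ is singular.*

*(ii) For almost every such tuple $(A,B,C,D,Q,S,R,G)$, all $T_N$ have simple spectrum and $\nu$ is purely singular continuous.*

*Proof.* (i) We may set the barred coefficients to zero, so that (A1) holds. Put
$$
\Gamma=\begin{pmatrix}Q&S'\\S&R\end{pmatrix},\qquad
\mathcal K(P)=\begin{pmatrix}A'PA+C'PC-P&A'PB+C'PD\\B'PA+D'PC&B'PB+D'PD\end{pmatrix}.
$$
Let $\mathcal E$ be the set of real symmetric $\Gamma$ for which there are a complex symmetric $P$ and $f\in\mathbb C^{n+1}$ with
$$\Gamma+\mathcal K(P)=ff',\qquad f_{n+1}^2\in i\mathbb R\setminus\{0\}.\tag{5.6}$$
For almost every $\lambda$, the boundary value $P=P_\infty(\lambda+i0)$ exists and solves the fixed-point equation of (2.1), with $\Upsilon_\infty\ne0$. That equation is the first relation in (5.6), with $R-\lambda$ in place of $R$ and $f=\Upsilon_\infty^{-1/2}(H_\infty,\Upsilon_\infty)'$. By (5.4), $\nu_{ac}$ is therefore carried by $\{\lambda:(Q,S,R-\lambda)\in\mathcal E\}$. By Fubini's theorem, it suffices to prove that $\mathcal E$ is null.

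By stability, the upper left block of $\mathcal K(P)$ determines $P$. So the range of $\mathcal K$ has codimension $n+1$ in the real symmetric matrices of order $n+1$. Let $\ell$ be a real linear map onto $\mathbb R^{n+1}$ with this range as its kernel, and extend it complex-linearly. Define the polynomial map
$$\Psi:\mathbb C^{n+1}\to\mathbb C^{n+1},\qquad\Psi(f)=\ell(ff').$$
Since (5.6) implies $\ell(\Gamma)=\Psi(f)$, it is enough to show that the real values taken by $\Psi$ on $\{f_{n+1}^2\in i\mathbb R\setminus\{0\}\}$ form a null subset of $\mathbb R^{n+1}$.

By the algebraic form of Sard's theorem [12, §3A], the critical values of $\Psi$ lie in the zero set of a nonzero polynomial. The real ones are thus negligible. Consider next the regular points $f^0$ with $\Psi(f^0)$ real and $f^0_{n+1}\neq0$. Each has a neighbourhood that $\Psi$ maps biholomorphically onto a ball centred at $\Psi(f^0)$. Countably many of these neighbourhoods cover all such points.

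On one such ball, define the holomorphic function $g$ by $g(\Psi(f))=f_{n+1}^2$. Suppose that $\operatorname{Re}g$ vanishes on a set of real points of positive measure. By analyticity it vanishes at all real points of the ball. Hence the differential of $g$ at the centre satisfies $dg(\ell(X))=i\operatorname{tr}(YX)$ for some real symmetric matrix $Y$. Differentiating $g(\ell(ff'))=f_{n+1}^2$ at $f^0$ gives
$$iYf^0=f^0_{n+1}e_{n+1},\qquad\text{and so}\qquad i\,(\overline{f^0})'\,Yf^0=|f^0_{n+1}|^2 .$$
The left side is purely imaginary and the right side is positive. This contradiction shows that the real zeros of $\operatorname{Re}g$ are null in each ball, and proves (i).

(ii) The discriminant of the characteristic polynomial of $T_N$ is a polynomial in the coefficients. To see that it is not identically zero, take $n=1$, $A=D=S=1$, and all other coefficients zero. For larger $n$, pad these with zeros. Then $\Upsilon_{j+1}=\Upsilon_j-1/\Upsilon_j$, so every zero or pole of $\Upsilon_j$ is a pole of $\Upsilon_{j+1}$. By (5.5), a multiplicity that reaches $1$ stays equal to $1$.

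Hence, for almost every tuple, all $T_N$ have simple spectrum. Then $\nu$ has no atoms by Lemma 5.1(ii), and (i) completes the proof. ∎

**Remark 5.1.** Two letters, that is, one noise, is the borderline case. Take a bounded self-adjoint multi-Toeplitz operator with scalar entries in $d\ge3$ letters. Each finite section consists of $d$ copies of the previous one, bordered by one row and column. The proof of Theorem 5.1 gives the normalized distribution function $F=(d-1)\sum_jd^{-j-1}\iota_j$, with $\iota_j\in\{0,1\}$. These values form a null set, while $F$ sends the nonatomic part to a measure dominated by Lebesgue measure. So the limiting measure of [10] is always purely atomic when $d\ge3$.

## 6. Scalar systems and stabilizability

Assume (A2), but no stability, and put
$$\beta=B^2+D^2,\qquad h=AB+CD,\qquad a=\frac{(AD-BC)^2}{\beta}>0 .$$
For complex $\theta$,
$$|A+B\theta|^2+|C+D\theta|^2=a+\beta|\theta+h/\beta|^2.\tag{6.1}$$
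So $(A,B,C,D)$ is mean-square stabilizable by a constant feedback exactly when $a<1$. Define the affine functions
$$s(z)=S-\frac h\beta(R-z),\qquad c(z)=\Big(1-a+\frac{h^2}\beta\Big)(R-z)+\beta Q-2hS .$$
The last condition in (A2) says that $s$ and $c$ are linearly independent. Substituting $\beta P_j=\Upsilon_j-(R-z)$ and $H_j=s+h\Upsilon_j/\beta$ in (2.1) gives
$$\Upsilon_{j+1}=f_z(\Upsilon_j),\qquad f_z(y)=ay+c(z)-\frac{\beta s(z)^2}{y},\qquad\Upsilon_0=R-z+\beta G .\tag{6.2}$$
Let $\Delta=c^2-4(1-a)\beta s^2$, and let $\mathfrak B$ be the closure of $\{\lambda\in\mathbb R:\Delta(\lambda)<0\}$.

**Theorem 6.1.** *Assume (A2). Then $\Sigma^0$ has positive Lebesgue measure if and only if $(A,B,C,D)$ is mean-square stabilizable. More precisely:*

*(i) If $a<1$, then $\mathfrak B$ has nonempty interior, $\mathfrak B\subset\operatorname{supp}\nu\subset\Sigma^0$, and $\Sigma^0\setminus\mathfrak B$ is null.*

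*(ii) If $a\ge1$, then $\Sigma^0$ is null. If $a>1$, then $\dim_H\Sigma^0\le\log2/\log(2a)$.*

*(iii) In both cases $\nu$ is singular, and an atom can occur only at a zero of $s$. With the other coefficients fixed, $\nu$ has no atom for all but countably many $G$.*

*Proof.* Fix $z$ with $\operatorname{Im}z>0$. Take one step $P\mapsto P_+$ of (2.1) from a point with $\operatorname{Im}P\le0$, and put $\theta=-H/\Upsilon$. The matrix
$$\begin{pmatrix}Q+(A^2+C^2)P&H\\H&\Upsilon\end{pmatrix}$$
sends $(1,\theta)'$ to $(P_+,0)'$. Multiply on the left by $(1,\bar\theta)$, take imaginary parts, and use (6.1). This gives
$$-\operatorname{Im}P_+=|\theta|^2\operatorname{Im}z+(-\operatorname{Im}P)\big(a+\beta|\theta+h/\beta|^2\big).\tag{6.3}$$
Put $p_j=-\operatorname{Im}P_j(z)\ge0$. If $p_2=0$, then $H_0=H_1=0$. This means $S+hG=0$ and $S+h(Q+(A^2+C^2)G)=0$, contrary to (A2). Hence $p_2>0$.

(i) The polynomial $\Delta$ is a product of two linearly independent real affine functions, so it takes negative values.

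By (6.3), the map $P\mapsto P_+$ preserves the open lower half-plane. It has degree two, so it is not an automorphism. By the Denjoy–Wolff theorem [11, §5], the orbit of $P_2$ converges in the Riemann sphere to a fixed point in the closed half-plane. This fixed point is not repelling. For an interior point this follows from the Schwarz lemma. For a boundary point it holds because the orbit converges to it without reaching it.

Infinity has multiplier $1/a>1$. Therefore $\Upsilon_j(z)$ has a finite limit $y=\Upsilon_\infty(z)$, and
$$(1-a)y^2-cy+\beta s^2=0,\qquad|a+\beta s^2/y^2|\le1 .\tag{6.4}$$

Where $\Delta(\lambda)<0$, it follows that
$$\Upsilon_\infty(\lambda+i0)=\frac{c(\lambda)-i\sqrt{-\Delta(\lambda)}}{2(1-a)} .\tag{6.5}$$
So the weak-star limit $\psi$ of Lemma 5.1 lies strictly between $0$ and $1$ there. On an interval free of $Z$, each $\iota_j$ is identically $0$ or identically $1$. Hence $\{\Delta<0\}$ contains no such interval, and Lemma 5.1(i) gives $\mathfrak B\subset\operatorname{supp}\nu$. The inclusion $\operatorname{supp}\nu\subset\Sigma^0$ follows from (5.2).

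All but finitely many $\lambda_0\notin\mathfrak B$ satisfy $\Delta(\lambda_0)>0$ and $s(\lambda_0)\ne0$. At such a point the roots in (6.4) are real, distinct and of the same sign, say $|y_+|>|y_-|>0$. Their multipliers satisfy
$$0<a+(1-a)\frac{y_-}{y_+}<1<a+(1-a)\frac{y_+}{y_-}.$$
So $\Upsilon_\infty=y_+$ at nonreal points near $\lambda_0$, and Lemma 2.3 applies to $X_j=\Upsilon_j$. Near an attracted point, $\Upsilon_j$ has no zeros for large $j$. By (3.5), $Z$ is finite there. Hence $\Sigma^0\setminus\mathfrak B$ is null.

(ii) Let $a>1$. Then $p_j\ge a^{j-2}p_2$ by (6.3), so $X_j=-1/\Upsilon_j\in\mathcal H$ tends to $0$ off the real axis. By (6.2),
$$X_{j+1}=\frac{X_j}{a-cX_j-\beta s^2X_j^2}.$$
Lemma 2.3 applies at every real point, with $X_\infty=0$ and $\rho=1/a$. Again $Z$ is finite near attracted points. Therefore $\dim_H\Sigma^0\le\gamma(1/a)<1$.

Let $a=1$. Then (A2) forces $h\ne0$. By (6.3), for $j\ge2$,
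$$p_{j+1}-p_j\ge\min_{\theta\in\mathbb C}\big(|\theta|^2\operatorname{Im}z+\beta p_2|\theta+h/\beta|^2\big)>0 .$$
So $\Upsilon_j(z)\to\infty$, and (6.2) gives $\Upsilon_j(z)/j\to c(z)$. By Lemma 2.2, this convergence also holds locally in measure on $\mathbb R$.

Since $c\not\equiv0$, for almost every $\lambda$ there is a $j$ such that $\Upsilon_j$ is finite and $c\Upsilon_j>\beta s^2$ on a real neighbourhood of $\lambda$. This inequality persists for all later $j$, because
$$c\Upsilon_{j+1}=c\Upsilon_j+c^2\Big(1-\frac{\beta s^2}{c\Upsilon_j}\Big)>c\Upsilon_j .$$
No further eigenvalues appear in that neighbourhood. Hence $\Sigma^0$ is null.

(iii) For $a\ge1$, singularity follows from (ii). For $a<1$, part (i) shows that $\nu_{ac}$ is carried by $\mathfrak B$. By (5.4) and (6.5) it is then carried by the finite set $\{c\Delta=0\}$, so it vanishes.

Where $s\ne0$, every zero or pole of $\Upsilon_j$ is a pole of $\Upsilon_{j+1}$. By (5.5) all multiplicities there are at most $1$, so there is no atom. If $s(\lambda_*)=0$, consider the numbers $y_0=R-\lambda_*+\beta G$ and $y_{j+1}=ay_j+c(\lambda_*)$. Each is a nonconstant affine function of $G$. For all but countably many $G$, none of them vanishes, and then $\lambda_*\notin Z$. ∎

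The null sets in Theorem 6.1 need not have dimension zero. When $s(\lambda)\ne0$, the map $f_\lambda$ is a smooth self-map of the circle $\mathbb R\cup\{\infty\}$.

**Lemma 6.1.** *Assume (A2). Let $\lambda_0\in\operatorname{supp}\nu$ with $s(\lambda_0)\neq0$. If the derivative of $f_{\lambda_0}$ is bounded by $\Lambda>1$ in some smooth metric on the circle, then*
$$\dim_{\lambda_0}\operatorname{supp}\nu\ge\frac{\log2}{\log\Lambda}>0 .$$

*Proof.* Fix $\Lambda_1>\Lambda$ and a small interval $I$ about $\lambda_0$ on which $s\neq0$. By (6.2) and the chain rule, the curve $\lambda\mapsto\Upsilon_j(\lambda)$ on the circle has speed $O(\Lambda_1^j)$ on $I$. Also $F$ is continuous on $I$.

Suppose that an interval $I'\subset I$ has $\nu(I')\ge2^{1-j}$. Then $F(I')$ covers three consecutive dyadic intervals of length $2^{-j-1}$. By (5.1), $\Upsilon_j$ changes sign in both directions on $I'$. Since it decreases between its poles, it takes both values $0$ and $\infty$ there. Hence $|I'|\ge\mathrm{const}\cdot\Lambda_1^{-j}$.

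Consequently $\nu(I')=O(|I'|^{\log2/\log\Lambda_1})$ for all intervals $I'\subset I$. Apply the mass distribution principle and let $\Lambda_1\downarrow\Lambda$. ∎

## 7. Examples

Both examples use
$$x_{k+1}=Ax_k+u_k\omega_k,\qquad J_N=2\,\mathbb E\sum_{k<N}x_ku_k+G\,\mathbb Ex_N^2,\qquad a=A^2\notin\{0,1\}.$$
Assumption (A2) holds, $s\equiv1$, and $\sigma(\mathcal M_N)=\sigma(T_N)$ for every noise. The recursion is
$$\Upsilon_{j+1}=a\Upsilon_j+(a-1)z-1/\Upsilon_j,\qquad\Upsilon_0=G-z .$$
By Theorem 6.1 and Lemma 5.1, $\nu$ is purely singular continuous, and $\mathcal M_N$ has exactly $2^N-1$ distinct eigenvalues.

**Example 7.1.** Let $G=0$ and $a<1$. Then
$$\mathfrak B=\big[-2/\sqrt{1-a},\ 2/\sqrt{1-a}\,\big].$$
The matrices $T_N$ are the finite sections of the multi-Toeplitz operator $V+V^*$, where
$$Ve_w=\sum_{k\ge0}A^ke_{w10^k}.$$
The vectors $Ve_w$ are orthogonal, so $\|V\|=(1-a)^{-1/2}$ and all eigenvalues lie in $\mathfrak B$. Thus the limiting measure of [10] for $V+V^*$ is purely singular continuous, and its support is the whole interval $\mathfrak B$.

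For $a>1$, the support of $\nu$ is instead perfect and nowhere dense. Its dimension is positive and at most $\log2/\log(2a)$.

**Example 7.2.** Fix $\rho\in(0,1)$ and take
$$a=\frac{\rho}{2-\rho},\qquad G=\lambda_0:=\frac{1+2a}{\sqrt{a(1-a^2)}} .$$
Then (A1) holds, $\Sigma_\infty=\sigma(V+V^*)\subset\mathfrak B$, and $\lambda_0>\max\mathfrak B$. For $\lambda<G$ we have $\iota_0(\lambda)=0$, so $F(\lambda)\le1/2$. Hence at least half of the mass of $\nu$ lies outside $\Sigma_\infty$. We claim that $\rho(\lambda_0)=\rho$ and
$$\frac{\log2}{\log(4/\rho)}\le\dim_{\lambda_0}\Sigma\le\frac{\log2}{\log(2/\rho)} .\tag{7.1}$$

The fixed points of $f_{\lambda_0}$ are
$$y_+=-\sqrt{\frac{1+a}{a(1-a)}},\qquad y_-=-\sqrt{\frac a{1-a^2}},\qquad\infty,$$
with multipliers $\rho$, $1/a$, $1/a$. In Theorem 4.1, $\mathcal L$ is multiplication by $a+y_+^{-2}=\rho$, and $\hat{\mathcal L}$ is multiplication by $a<\rho$. So $\rho(\lambda_0)=\rho$, and the upper bound is (4.1).

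Next, $\lambda_0\in\operatorname{supp}\nu$. Indeed, for $j\ge1$ the function $\Upsilon_j$ has a pole at $\lambda_0$ with residue $a^{j-1}$. So the derivatives of $1/\Upsilon_j$ at $\lambda_0$ are unbounded. If $\lambda_0$ were outside the support, it would be an isolated point of $Z$ by Lemma 5.1(i). The resolvent entries $1/\Upsilon_j$, $j\geq1$, would then be holomorphic in a fixed disc about $\lambda_0$ and uniformly bounded on its boundary. This contradicts Cauchy's estimate.

Finally, the map $g(t)=(t-1/t)/\rho$ also has three real fixed points, with multipliers $\rho,1/a,1/a$. A quadratic rational map $f$ is determined by three distinct fixed points $t_i$ and their multipliers $m_i$. Indeed, in a coordinate where they are finite,
$$\frac1{t-f(t)}=\sum_i\frac{1}{(1-m_i)(t-t_i)} .$$
So $f_{\lambda_0}$ and $g$ are conjugate by a real Möbius map. With $v=t-1/t$, the derivative of $g$ in the spherical metric is
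$$\frac{v^2+4}{\rho+v^2/\rho}\le\frac4\rho .$$
Lemma 6.1 gives the lower bound in (7.1).

Thus $\Sigma\setminus\Sigma_\infty$ contains a Cantor set of positive dimension. The ratio of the two bounds in (7.1) tends to $1$ as $\rho\to0$. Adding a control weight $R$ only translates the spectrum, so the same phenomenon occurs for costs that are uniformly convex on all horizons.

## 8. Perspectives and open problems

With one multiplicative noise, the scalar Riccati step is in general a rational map of degree two, whereas in the deterministic case it is a Möbius map. The singular eigenvalue distributions and Cantor sets found above come from this change of degree. Three questions remain open.

(1) Is $\nu$ singular for every choice of coefficients? We have proved this under (A2), and for almost all weights in the stable single-input case. For $m\ge2$, the series (5.1) is no longer a binary expansion, and Lemma 5.1 does not apply.

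(2) What replaces Theorem 4.1 for unstable systems with $n\ge2$, in particular when only some initial states can be stabilized?

(3) What is the exact value of $\dim_\lambda\Sigma$? Example 7.2 determines it only asymptotically, and only for one family.
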